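# An Odd-Square Law for Mini-batch MCMC-EM under a Computing Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a maximum likelihood estimate can be computed from $n$ observations with $T$ Markov chain updates of their latent variables. We consider exponential models with independent latent variables, assuming linear convergence of exact EM and moment conditions on the sampler. Algorithms may be fully adaptive, but they see the data only through simulated sufficient statistics and do not couple their chains.

Let $V/T$ be the Monte Carlo covariance that stationary chains would give. If the burn-in bias decays geometrically, the minimax covariance is asymptotically $KV/T$. Here $K=1$ for $T/n\gg\log n$, $K=9$ for $\log\log n\ll T/n\ll\log n$, $K=25$ on the next logarithmic scale, and so on through the odd squares. We also find the exact curve joining $1$ to $9$. It shows that simply discarding the burn-in is optimal if and only if this takes at most two thirds of the budget. An algorithm with mini-batches of unequal run lengths attains these values, whereas uniform mini-batch sampling loses an unbounded factor when $T/n\ll\log n$. The odd-square law also holds, on other scales, for a bias decaying like $k^{-a}$ with $a>1/2$.

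## 1 Introduction

When the E-step of the EM algorithm (Dempster et al. 1977) is intractable, it is commonly replaced with Markov chain simulation, as in the MCMC-SAEM algorithm (Delyon et al. 1999; Kuhn and Lavielle 2004). On large datasets the simulation dominates the cost. Kuhn, Matias and Rebafka (2020) therefore proposed to update only a random proportion $\alpha$ of the latent variables per iteration. They conclude by asking which algorithm is the most accurate for a given computing time, and how the mini-batch proportion and the sample size should be chosen.

Limit theorems for a fixed dataset cannot settle this question, because they neglect the burn-in. Every observation has its own chain. Averaging $n$ chains reduces their noise but not their initial bias, and removing this bias chain by chain takes of order $\log n$ passes through the data.

In this article we solve the problem in the minimax sense, under the assumptions of Section 3.1 and within the black-box class of Section 2.2. This class contains Monte Carlo EM, MCMC-SAEM and their mini-batch versions. The optimal Monte Carlo variance is the stationary one times a factor $K$. As the number of epochs decreases, $K$ passes through plateaus at $1,9,25,49,\dots$. For geometrically decaying bias we also compute $K$ throughout the first transition. Theorem 1 gives an algorithm that attains $K$, and Theorem 2 gives the matching lower bound.

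Theorem 3 shows that no choice of $\alpha$, sample size and step sizes makes uniform mini-batch sampling optimal for small budgets. The following table gives the number of epochs needed, in the worst case, for the Monte Carlo error to be negligible at the statistical scale $n^{-1/2}$. Here $\log^*n$ is the number of logarithms needed to bring $n$ below one.

| Bias after $k$ steps | Uniform mini-batches (necessary) | Best algorithm (necessary and sufficient) |
|---|---|---|
| $\rho^k$ | $\gtrsim\log n$ | $\gg(\log^* n)^2$ |
| $k^{-a}$, $a>1/2$ | $\gtrsim n^{1/(2a)}$ | $\gg(\log\log n)^2$ |

The closest earlier work is Mendes (2026). He proves a central limit theorem at a given budget for a mini-batch algorithm, shows that logarithmically many transitions per draw suffice, and corrects the bias by coupled chains on a subsample. Coupling methods (Glynn and Rhee 2014; Jacob et al. 2020; Kahalé 2022) require access to the inside of the sampler and are outside our class. Without couplings, Dorfman and Levy (2022) and Godichon-Baggioni et al. (2026) reduce the bias by multilevel estimators at a logarithmic cost. None of these works determines the minimax variance studied here.

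Our algorithm uses the multilevel principle of Heinrich (2001) and Giles (2008), the randomized telescoping sums of McLeish (2011) and Rhee and Glynn (2015), and the acceleration of EM by its Jacobian (Louis 1982). The lower bound uses Gaussian priors in the manner of information-based complexity (Traub et al. 1988). Our contribution is the optimal allocations and the priors that match them exactly.

## 2 Latent variable model and algorithm

This section introduces the model, the competing algorithms and the budget regimes. The new algorithm is then described.

### 2.1 Model and sampler

The observations $y_1,\dots,y_n$ are fixed. The complete-data likelihood is $\prod_i f(y_i,z_i;\theta)$, where
$$f(y,z;\theta)=\exp\{-\psi(\theta)+\langle S(y,z),\phi(\theta)\rangle\}\,c(y,z),$$
$S$ takes values in $\mathbb R^p$ and $\theta\in\Theta\subset\mathbb R^d$. Let $\bar s_i(\theta)$ be the posterior mean of $S(y_i,z_i)$, let $\bar s=n^{-1}\sum_i\bar s_i$, and let $\hat\theta(s)$ be the M-step. The EM map is $\Psi=\bar s\circ\hat\theta$. The estimate to be computed is $\theta^*=\hat\theta(s^*)$, where $s^*$ is the limit of exact EM.

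For every $i$ and $\theta$, the sampler provides an initial distribution and a Markov kernel that preserves the posterior of $z_i$. A *run* is a trajectory $Z_0,Z_1,\dots$ of this chain at a fixed $\theta$. Write
$$S_{i,k}=S(y_i,Z_k),\qquad A_i[b,m)=\frac1{m-b}\sum_{k=b}^{m-1}S_{i,k}.$$
The bias of $S_{i,k}$ will be bounded by a multiple of a known rate $r(k)$, of one of two types:

- **(G)** $r(k)=\rho^k$ with $0<\rho<1$. Put $\lambda(u)=\log u/(2\log(1/\rho))$ and $L(T)=\log^*T$.
- **(P)** $r(k)=(1+k)^{-a}$ with $a>1/2$. Put $\lambda(u)=u^{1/(2a)}$ and $L(T)=\log\log T/\log(2a)$.

Thus $\lambda(u)$ steps reduce the squared bias to order $1/u$.

### 2.2 Description of black-box algorithms

In one *call*, an algorithm chooses $i$ and $\theta$. It requests either an initial draw of $z_i$ or one transition from any state generated earlier for $i$. The sampler uses fresh randomness and returns the value of $S$ at the new state. The *depth* of the call is the number of transitions between this state and its initial draw.

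A *black-box algorithm with budget $T$* makes at most $T$ calls and returns an estimate $\tilde\theta$. Its choices and its output are arbitrary, possibly randomized, functions of the values received. It may know the model and the sampler, but it has no other access to the data. The number of epochs is $E=T/n$.

Throughout, $n\to\infty$ and $T=T(n)\to\infty$, and $u\ll v$ means $u/v\to0$. Define the scales
$$T_0=T,\qquad T_{j+1}=\lambda(T_j).$$
In particular, $T_1$ is the usual burn-in length. Put $L=L(T)$ and $\bar E=\max(E,L^{3/2})$, and let $J$ be the first $j\geq 0$ with $T_{j+1}\le\bar E$. We consider three regimes, each with its factor $K$.

- **Plateau $j$**, for fixed $j\ge0$: $\;T_{j+1}\ll E\ll T_j$. Here $K=(2j+1)^2$.
- **Window**, under (G) only: $\;E/T_1\to x\in(0,\infty)$. Here $K=\Phi(x)$.
- **Deep regime**: $\;E\ll T_j$ for every fixed $j$. Here $K=4J^2$.

The function $\Phi$ is given by
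$$\Phi(x)=\begin{cases}
x/(x-1), & x\ge 3/2,\\
(1+\delta)(3+\delta), & x=(3+\delta)/(2e^{\delta}),\quad 0\le\delta\le1,\\
2ex\,(6-2ex), & 3/(2e)\le x\le 2/e,\\
9, & x\le 3/(2e).
\end{cases}\tag{1}$$

We use two elementary facts on the first index at which $T_j$ falls below a threshold $u\to\infty$. It changes by $O(1)$ if $u$ is replaced with a fixed power of $u$, and it is equivalent to $L$ if $u\le L^3$. Under (P) both follow from $\log T_j=(2a)^{-j}\log T$. Under (G) they hold because, by induction, $T_j$ stays within a constant factor of the $j$-fold logarithm of $T$ as long as it is large.

### 2.3 Multilevel mini-batch algorithm

The simulation step returns an estimate $\hat S(\theta)$ of $\bar s(\theta)$. We first describe it as if it had the whole budget $T$. Distinct runs are independent.

#### 2.3.1 Mini-batch simulation step

Choose a number of levels $j$ and a base batch $\mathcal I_0$ of $n_0$ indices. Set
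$$U=\frac{T}{2j+1},\qquad m_0=\lfloor U/n_0\rfloor,\qquad\omega=\frac{m_0}{T_{j+1}}.$$
For $1\le\ell\le j$, let $m_\ell$ be the smallest multiple of $m_{\ell-1}$ that is at least $\omega T_{j+1-\ell}$. Let $\mathcal I_\ell$ be a list of $n_\ell=\lfloor U/m_\ell\rfloor$ independent uniform indices.

Put $A_i^\ell=A_i[\lceil m_\ell/\log\omega\rceil,m_\ell)$. Let $\Delta_i^\ell$ be $A_i^\ell$ minus the mean of $m_\ell/m_{\ell-1}$ independent copies of $A_i^{\ell-1}$. It compares one long run with short runs of the same total length. The estimate is
$$\hat S(\theta)=\frac1{n_0}\sum_{i\in\mathcal I_0}A_i^0+\sum_{\ell=1}^j\frac1{n_\ell}\sum_{i\in\mathcal I_\ell}\Delta_i^\ell.\tag{2}$$
It costs at most $(2j+1)U=T$ calls. The tuning is as follows.

- On plateau $j$, use $j$ levels and $\mathcal I_0=\{1,\dots,n\}$.
- In the deep regime with $E\ge L^{3/2}$, use $\mathcal I_0=\{1,\dots,n\}$ and the first $j$ with $T_{j+1}\le E^{1/4}$.
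- In the deep regime with $E<L^{3/2}$, let $\mathcal I_0$ consist of $\lceil T/L^{3/2}\rceil$ independent uniform indices, and use the first $j$ with $T_{j+1}\le L^{3/8}$.

The last choice makes sense for every $n$. We call it the *default tuning*.

#### 2.3.2 Simulation step in the window

Put $b=\lceil T_1+\sqrt{T_1}\rceil$ and $\bar m=\lceil b/2\rceil$. Given an integer $m\le\bar m$, draw for each individual an independent length $M\in\{m,\dots,\bar m\}$ with $\mathbb P(M\ge k)=m/k$. Set $W_k=(k/m)\mathbf 1\{M\ge k\}$. Along a single run, define
$$X_i=W_{\bar m}\,A_i[b,b+\bar m)-\sum_{k=m}^{\bar m-1}(W_{k+1}-W_k)\,A_i[0,k).\tag{3}$$
The run can be stopped after $M$ calls unless $M=\bar m$, in which case it needs $b$ further calls. So the mini-batches are nested, and their proportion decreases like $m/k$. The expected cost of $X_i$ is at most $m(3+\log(\bar m/m))$.

There are four cases, one for each line of (1).

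**(a)** If $x\ge3/2$, take $\hat S=n^{-1}\sum_iA_i[b,\lfloor E\rfloor)$. This simply discards the burn-in.

**(b)** If $2/e\le x<3/2$, take $\hat S=n^{-1}\sum_iX_i$, where $m\le\bar m$ is the largest integer with $m(3+\log(\bar m/m))\le E-1$.

**(c)** If $3/(2e)<x<2/e$, put $m=\lceil\bar m/e\rceil$ and $q=(E-1)/m-3$. Define $A_i^0$ and $\Delta_i^1$ as in Section 2.3.1, with $j=1$ and $m_0=m$. Each individual contributes $X_i$ with probability $q$, and $A_i^0$ otherwise. To the mean of these contributions, add $1-q$ times the mean of $\Delta_i^1$ over $\lfloor(1-q)nm/m_1\rfloor$ independent uniform indices.

**(d)** If $x\le3/(2e)$, use (2) with $j=1$ and $\mathcal I_0=\{1,\dots,n\}$.

In cases (b) and (c) the cost is random, with mean at most $T-n$. It is known before any call is made.

#### 2.3.3 Initialization

Here every simulation step uses the default tuning with budget $T/\log^3T$. Starting from $s_0$, perform $\lceil\log^2T\rceil$ iterations $s_k=\hat S(\hat\theta(s_{k-1}))$, and call the result $\tilde s$. Let $P$ be the matrix with columns
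$$T^{1/4}\big\{\hat S\big(\hat\theta(\tilde s+T^{-1/4}\mathbf e_k)\big)-\tilde s\big\},\qquad k=1,\dots,p,$$
where $(\mathbf e_k)$ is the canonical basis. Put $\Gamma=(\mathrm{Id}-P)^{-1}$ if this inverse exists and has norm at most $\log T$, and $\Gamma=\mathrm{Id}$ otherwise. The initialization takes $O(T/\log T)$ calls.

#### 2.3.4 Stochastic approximation and maximization steps

Spend the remaining budget on one simulation step, tuned to the regime, and return
$$\tilde\theta=\hat\theta(\hat s),\qquad \hat s=\tilde s+\Gamma\big\{\hat S(\hat\theta(\tilde s))-\tilde s\big\}.\tag{4}$$
This is an SAEM update with a matrix step size. If the random cost in case (b) or (c) would exceed the remaining budget, take $\hat s=\tilde s$ instead.

## 3 Convergence of the algorithm

### 3.1 Assumptions

The data, the model and the sampler may all depend on $n$. The dimensions $p,d$ and the constant $C>1$ do not.

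**(M1)** The maps $\hat\theta$ and $\Psi$ are defined and $C$-Lipschitz on $\mathbb R^p$. Both have first-order expansions at $s^*$ with remainder at most $C|s-s^*|^2$.

**(M2)** $|\Psi^k(s)-s^*|\le C(1-1/C)^k|s-s^*|$ for all $s$ and $k$, and $|s_0-s^*|\le C$.

**(M3)** $n^{-1}\sum_i|\bar s_i(\theta)-\bar s(\theta)|^4\le C$ for all $\theta$.

**(H1)** $\big(n^{-1}\sum_i|\mathbb ES_{i,k}-\bar s_i(\theta)|^4\big)^{1/4}\le Cr(k)$ for all $k$ and $\theta$.

**(H2)** The variables $\xi_i=\sqrt{m-b}\,\{A_i[b,m)-\mathbb EA_i[b,m)\}$ satisfy $n^{-1}\sum_i\mathbb E|\xi_i|^4\le C$ for all $0\le b<m$ and all $\theta$. Moreover, put
$$\Gamma^*=(\mathrm{Id}-\Psi'(s^*))^{-1},\qquad B=\hat\theta'(s^*)\Gamma^*.$$
Then $n^{-1}\sum_i\mathrm{Cov}(B\xi_i)\to V$ along all sequences with $m-b\to\infty$ and $\theta-\theta^*\to0$.

By (M1) and (M2), the matrices $\Gamma^*$ and $B$ are bounded. If the likelihood has several modes, these two conditions presuppose that a basin of attraction is known and that the M-step is projected onto it.

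Condition (H1) and the moment bound in (H2) hold, for instance, for bounded statistics and uniformly ergodic kernels with common constants. The matrix $V$ is the average asymptotic covariance of the chains, transported to the parameter scale.

### 3.2 Limit distribution

**Theorem 1.** *Assume (M1)–(M3), (H1) and (H2). In each of the three regimes, the algorithm of Section 2.3 makes at most $T$ calls for large $n$, and*
$$\sqrt{T/K}\,(\tilde\theta-\theta^*)\Rightarrow\mathcal N(0,V),$$
*with convergence of second moments. With the default tuning, the same holds with $K=4L^2$ for every sequence of budgets $T\to\infty$.*

*Proof.* Write $\|\cdot\|$ for the $L^4$ norm and $I$ for an independent uniform index. Constants may change from line to line. We repeatedly use the Marcinkiewicz–Zygmund bound $\|\sum_k Y_k\|^2\le C\sum_k\|Y_k\|^2$ for independent centered variables.

The first two steps show that the simulation step satisfies
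$$\sup_\theta\|\hat S(\theta)-\bar s(\theta)\|\le C\sqrt{K/T},\tag{5}$$
$$\sqrt{T/K}\,B\{\hat S(\theta)-\bar s(\theta)\}\Rightarrow\mathcal N(0,V)\quad\text{whenever }\theta-\theta^*\to0.\tag{6}$$
The third step transfers this to $\tilde\theta$. Replacing $T$ with $T-O(T/\log T)$ changes neither the regime nor, asymptotically, $K$.

*First step: the estimate (2).* In every tuning, $\omega\to\infty$ and $T_{j+1}\to\infty$. On a plateau and in case (d) this is immediate. In the deep regime with $E\ge L^{3/2}$, we have $j=J+O(1)\le(1+o(1))L$, so $m_0\ge E^{1/3}/3$. In the default tuning, $j\sim L$ and $m_0\sim L^{1/2}/2$. Note also that $J\sim L$ when $E<L^{3/2}$.

Since $T_k\ge2T_{k+1}$ for $k\le j$, induction gives
$$\omega T_{j+1-\ell}\le m_\ell\le2\omega T_{j+1-\ell}.\tag{7}$$
On a plateau with $j\ge1$, and in case (d), $\omega=O(T_1/T_2)$. In the deep and default tunings, $\omega=T^{o(1)}$. Hence, if $j\geq1$, then $m_j\le T^{1-c}$ for some $c>0$. It follows that $n_\ell\to\infty$ and $n_\ell m_\ell\sim U$, uniformly in $0\le\ell\le j$.

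Next,
$$\sup_{u\ge e}\ \omega u\,r\big(\omega\lambda(u)/\log\omega\big)^2\to0.$$
Indeed, the expression equals $\omega u^{1-\omega/\log\omega}$ under (G), and is at most $\omega(\log\omega/\omega)^{2a}$ under (P). Let $\varepsilon_i^\ell=\mathbb EA_i^\ell-\bar s_i(\theta)$. Taking $u=T_{j-\ell}$ and using (H1) and (7), we obtain
$$\|\varepsilon_I^\ell\|^2=o\big(1/(\omega T_{j-\ell})\big)\tag{8}$$
uniformly in $\ell$ and $\theta$. The expectation of (2) telescopes to $\mathbb EA_I^j$. By (8), its bias is $o(T^{-1/2})$.

By (7) and (8), we also have $\sqrt{m_\ell}\,\|\varepsilon_I^\ell-\varepsilon_I^{\ell-1}\|\to0$. Put $\xi_i^\ell=\sqrt{m_\ell}(A_i^\ell-\mathbb EA_i^\ell)$ and $R=m_\ell/m_{\ell-1}$. Then
$$\sqrt{m_\ell}\,\Delta_I^\ell=\xi_I^\ell-R^{-1/2}\sum_{k=1}^R\xi_I^{\ell-1,(k)}+o(1)\quad\text{in }L^4.$$
Given $I$, the variables $\xi$ on the right are independent and centered. By (H2), the left side is therefore bounded in $L^4$. When $\theta-\theta^*\to0$, we get $m_\ell\,\mathrm{Cov}(B\Delta_I^\ell)\to2V$ uniformly in $\ell$.

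Each correction level thus contributes $(2V+o(1))/U$ to the covariance of $B\hat S$. A full base batch contributes $(V+o(1))/U$. In the default tuning, the centered base term has $L^4$ norm $O(n_0^{-1/2})=o(L/\sqrt T)$ by (M3), and is negligible. In all cases,
$$\mathrm{Cov}(B\hat S)=\frac{2j+1}{U}(V+o(1))=\frac KT(V+o(1)).$$
The moment bounds give (5). The fourth moments of the non-negligible centered summands add up to
$$O\Big(\frac{2j+1}{U^2\min_\ell n_\ell}\Big)=o\big((K/T)^2\big).$$
Lyapunov's theorem gives (6).

*Second step: cases (a)–(c) of the window.* Since $T\rho^{2b}\to0$, an average that starts at depth $b$ has bias $o(T^{-1/2})$. In case (a), the covariance of $B\hat S$ is $(V+o(1))/(n(E-b))$. This gives the factor $x/(x-1)$.

For (3), write $A_i=A_i[b,b+\bar m)$. The sequence $(W_k)$ is a martingale independent of the run, with $W_m=1$ and $\mathbb EW_k^2=k/m$. Furthermore,
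$$X_i=A_i+\sum_{k=m}^{\bar m-1}(W_{k+1}-W_k)\{A_i-A_i[0,k)\}.$$
Hence $\mathbb EX_i=\mathbb EA_i$. Writing $v^{\otimes2}=vv^\top$, orthogonality of the increments gives
$$\mathrm{Cov}(X_i)=\mathrm{Cov}(A_i)+\frac1m\sum_{k=m}^{\bar m-1}\mathbb E\{A_i-A_i[0,k)\}^{\otimes2}.\tag{9}$$

The lengths $m$, $k$, $\bar m$ and $b-k$ are all of order $b$. By (H1), the bias of $A_I[0,k)$ is $O(1/b)$ in $L^4$. Let $\Sigma[u,v)$ be the covariance of $B\sum_{u\le l<v}S_{i,l}$, averaged over $i$. The symmetrized cross-covariance of the sums over $[0,k)$ and $[b,b+\bar m)$ is
$$\Sigma[0,b+\bar m)-\Sigma[0,b)-\Sigma[k,b+\bar m)+\Sigma[k,b).$$
By (H2), this is $o(b)$ uniformly in $k$. After applying $B$ and averaging over $i$, the $k$-th expectation in (9) is therefore $(1/k+1/\bar m)V+o(1/b)$. If $\log(\bar m/m)\to\delta$, summation yields
$$\frac mn\sum_i\mathrm{Cov}(BX_i)\to(1+\delta)V.$$

In case (b), $\delta$ is the parameter in (1) and $E/m\to3+\delta$. The factor is $(1+\delta)(3+\delta)$.

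In case (c), $\delta=1$ and $E/m=3+q+o(1)\to2ex$. The mean of $\hat S$ is $q\,\mathbb EA_I+(1-q)\mathbb EA_I^1$, so its bias is $o(T^{-1/2})$. By (8), the random choice between $X_i$ and $A_i^0$ adds only $o(1/m)$ to the average covariance. The covariance of $B\hat S$ is thus
$$\frac{\{2q+(1-q)+2(1-q)\}V+o(1)}{nm}.$$
The factor is $\lim(3+q)(3-q)=2ex(6-2ex)$.

The weights in (3) sum to one, and the sum of their absolute values is bounded. Consequently $\sqrt m\,\|X_I-\bar s_I(\theta)\|\le C$, and (5) and (6) follow as before. By Hoeffding's inequality, the budget is exceeded with probability at most $\exp(-cn/b^2)$. Since $n\asymp T/\log T$, this event does not affect the limits below.

*Third step: the update (4).* By (5), each simulation step of the initialization has $L^4$ error at most $C\epsilon$, where $\epsilon=T^{-1/2}\log^2T$. Choose $k_0$ such that the constant in (M2) satisfies $C(1-1/C)^{k_0}\le1/2$. As $\Psi$ is Lipschitz,
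$$\|s_{k+k_0}-s^*\|\le\tfrac12\|s_k-s^*\|+C\epsilon.$$
Therefore $\|\tilde s-s^*\|\le C\epsilon$, and (M1) gives $\|P-\Psi'(s^*)\|\le C(T^{-1/4}+T^{1/4}\epsilon)$.

For large $n$, we have $|\Gamma-\Gamma^*|\le C\log T\,|P-\Psi'(s^*)|$. When $\Gamma=(\mathrm{Id}-P)^{-1}$, this follows from the resolvent identity. Otherwise $|P-\Psi'(s^*)|$ is bounded away from zero, and the inequality is trivial.

Put $D=\hat S(\hat\theta(\tilde s))-\Psi(\tilde s)$. Expanding $\Psi$ in (4) gives
$$\hat s-s^*=\Gamma^*D+(\Gamma-\Gamma^*)\big\{(\Psi'(s^*)-\mathrm{Id})(\tilde s-s^*)+D\big\}+O\big(|\Gamma|\,|\tilde s-s^*|^2\big).$$
By Hölder's inequality, the last two terms are $O(T^{-3/4}\log^5T)$ in $L^2$. Using (M1) again,
$$\tilde\theta-\theta^*=BD+o(T^{-1/2})\quad\text{in }L^2.$$
Since $\tilde s-s^*\to0$ in probability, we may apply (6) conditionally on the initialization. This gives the normal limit. The bound (5) provides the uniform integrability needed for second moments. ∎

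## 4 Optimality of the algorithm

In this section we show that the factor $K$ cannot be improved, and that uniform mini-batches do not attain it for small budgets.

### 4.1 A Gaussian model

Fix $\sigma>0$, and let $\eta>0$ tend to zero with $n$. An observation is $y=(\mu,g(0),\dots,g(T-1))$, and we put $g(k)=0$ for $k\ge T$. The latent variable is $z=(z_\circ,z_0,\dots,z_{T-1})$.

Under $\theta=0$, the observation is standard normal. Given $y$, the latent coordinates are independent, with $z_\circ\sim\mathcal N(\mu,\sigma^2)$ and $z_k\sim\mathcal N(0,\eta^2)$. The model is the exponential tilt of this law by $\theta S$, where $S=z_\circ+z_0$.

In the posterior at $\theta$, the means of $z_\circ$ and $z_0$ are increased by $\theta\sigma^2$ and $\theta\eta^2$. Hence
$$\bar s_i(\theta)=\mu_i+(\sigma^2+\eta^2)\theta,\qquad\hat\theta(s)=\frac{s}{1+\sigma^2+\eta^2},\qquad\theta^*=\bar\mu=\frac1n\sum_i\mu_i,$$
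and $B=1$.

The initial distribution is the posterior with each $z_k$ shifted by $-g(k)$. A transition redraws $z_\circ$ from its posterior, and replaces the other coordinates with
$$(z_1+\theta\eta^2,\ z_2,\ \dots,\ z_{T-1},\ z'),$$
where $z'\sim\mathcal N(0,\eta^2)$ is fresh. This kernel preserves the posterior.

Along a run, the $S_{i,k}$ are independent with laws $\mathcal N(\bar s_i(\theta)-g_i(k),\sigma^2+\eta^2)$. So all assumptions of Section 3.1 hold with $s_0=0$ and $V=\sigma^2$, provided that
$$\frac1n\sum_i\mu_i^4\le C,\qquad\Big(\frac1n\sum_ig_i(k)^4\Big)^{1/4}\le Cr(k)\quad\text{for all }k.\tag{10}$$
We call such data *admissible*.

We now draw the data as a linear function of a vector $\mathbf w$ of independent centered Gaussian variables. For a vector $u$ of the same size, let $(\mu_i^u,g_i^u)$ be the data obtained when $\mathbf w=u$, and put $|u|_*^2=\sum_lu_l^2/\mathrm{Var}(\mathbf w_l)$. The *signal* of a call for individual $i$ at depth $k$ is $\mu_i^u-g_i^u(k)$.

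**Lemma 1.** *For any algorithm, adaptive or not, define*
$$\mathcal V=\sup_{u\ne0}\frac{(\bar\mu^u)^2}{|u|_*^2+\sigma^{-2}\sum_{\rm calls}(\text{signal})^2}.\tag{11}$$
*Suppose that each of the events $\{\mathcal V\ge v\}$ and $\mathcal G=\{\text{the data are admissible}\}$ has probability at least $1-\epsilon$. Then, for $\zeta\sim\mathcal N(0,1)$ and every $\Lambda>0$,*
$$\mathbb E\big[(\tilde\theta-\theta^*)^2\mathbf 1_{\mathcal G}\big]\ge v\big\{\mathbb E\min(\zeta^2,\Lambda)-2\Lambda\epsilon\big\}.$$

*Proof.* Reveal to the algorithm the centered noise in the coordinates $z_k$ as it is generated. This noise is independent of the data. After known terms are subtracted, a call returns $\mu_i-g_i(k)$ plus a fresh $\mathcal N(0,\sigma^2)$ variable.

The choices of the algorithm depend only on the past, so they cancel in Bayes' formula. The posterior of $\mathbf w$ is thus Gaussian, and its precision form is the denominator of (11). The posterior of $\theta^*$ is Gaussian with variance $\mathcal V$.

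By symmetry and unimodality, the posterior expectation of $\min\{(\tilde\theta-\theta^*)^2,\Lambda v\}$ is smallest at the posterior mean. On $\{\mathcal V\ge v\}$ it is therefore at least $v\,\mathbb E\min(\zeta^2,\Lambda)$. Each of the two exceptional events costs at most $\Lambda v\epsilon$. ∎

If $\epsilon\to0$, the choice $\Lambda=\epsilon^{-1/2}$ shows that some admissible dataset has mean squared error at least $(1-o(1))v$. Note that the direction $u$ in (11) may be chosen after the calls have been made.

### 4.2 Lower bound

**Theorem 2.** *Fix a rate $r$, a positive definite matrix $V$, and budgets in one of the three regimes. For every sequence of black-box algorithms, there is a sequence of problems satisfying (M1)–(M3), (H1) and (H2) with this $r$ and $V$, such that*
$$\liminf_{n\to\infty}\frac TK\,\mathbb E|\tilde\theta-\theta^*|^2\ge\operatorname{tr}V.$$
*The constant $C$ depends only on $r$ and $V$, and only the data depend on the algorithm.*

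*Proof.* The first three steps treat $d=1$ and $V=\sigma^2$.

*First step: a prior for the plateaus and the deep regime.* On a plateau, let $j$ be its index. In the deep regime, let $j$ be the last index before $T_j$ falls below $\bar E^2$, so that $j=J+O(1)$. In both cases $\omega=(T_j/\bar E)^{1/2}\to\infty$. Define
$$t_\ell=\lceil T_{j+1-\ell}/\omega\rceil\quad(1\le\ell\le j+1),\qquad\tau_\ell=r(t_\ell).$$

Let $1\le\ell\le j$. Under (G), we have $\tau_\ell^{-2}\le\rho^{-2}T_{j-\ell}^{1/\omega}$ and $t_{\ell+1}\ge T_{j-\ell}^{1/2}$. Under (P), we have $\tau_\ell^{-2}\le3^{2a}\omega^{1-2a}t_{\ell+1}$. Moreover $t_1\ge\omega\bar E$. So there is a sequence $h\to\infty$ such that
$$t_1\ge h\bar E,\qquad h^2\tau_\ell^{-2}\le t_{\ell+1}\le T\quad(1\le\ell\le j).\tag{12}$$
In particular, $t_{\ell+1}\ge2t_\ell$ for large $n$.

Let $H\sim\mathcal N(0,h/T)$, and let the $w_{i\ell}$ be independent standard normal variables. Take
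$$\mu_i=w_{i0}+\sum_{\ell=1}^j(2H+\tau_\ell w_{i\ell}),\qquad g_i(k)=\sum_{\ell=1}^j(2H+\tau_\ell w_{i\ell})\mathbf 1\{k<t_\ell\}.$$
The mean of a chain is then a staircase with $j$ steps. The common part $2H$ of each step is hidden by individual variation.

By Chebyshev's inequality, with probability $1-O(1/h+(j+1)/n)$ we have $|H|\le h/\sqrt T$ and $n^{-1}\sum_iw_{i\ell}^4\le16$ for all $\ell$. This probability tends to one, since in the deep regime $j=O(L)$ and $n\ge T/T_1$. By (12), $h/\sqrt T\le\tau_\ell$ for all $1\le\ell\le j$. Since $\sum_{\ell:\,t_\ell>k}\tau_\ell\le Cr(k)$, the data are admissible on this event.

*Second step: a direction in (11).* Let $N_i$ be the number of calls for individual $i$, and let $\ell_i$ be the number of $\ell\le j$ with $t_\ell\le N_i$. These calls have depth less than $N_i$, so they do not reach the steps $\ell>\ell_i$. Put $\chi=1$ on a plateau and $\chi=0$ in the deep regime.

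Define $u$ by $H=1$ and the following values, all other coordinates being zero:

- if $\ell_i=0$, take $w_{i0}=\chi$;
- if $\ell_i\ge1$, take $w_{i0}=-1$, and $w_{i\ell}=-2/\tau_\ell$ for $1\le\ell<\ell_i$.

In the first case every signal equals $\chi$. In the second case the steps below $\ell_i$ are cancelled, and the signal is $-1+2\cdot\mathbf 1\{k\ge t_{\ell_i}\}$. The squared signals thus add up to at most $T$.

By (12), $\sum_{1\le\ell<\ell_i}\tau_\ell^{-2}\le2N_i/h^2$. At most $T/t_1\le\min(n,T)/h$ individuals have $\ell_i\ge1$. Hence
$$|u|_*^2\le\frac Th+\chi n+\frac Th+\frac{8T}{h^2}=o(T).$$
Finally, $\mu_i^u=2j+\chi$ when $\ell_i=0$, and $\mu_i^u\ge1$ otherwise. Therefore $\bar\mu^u\ge(2j+\chi)(1-1/h)$. Whatever calls were made,
$$\mathcal V\ge(1-o(1))\frac{(2j+\chi)^2\sigma^2}{T}=(1-o(1))\frac{K\sigma^2}{T}.$$
Lemma 1 concludes in these two regimes.

*Third step: the window.* Fix $\kappa>0$ and $0<\beta<\kappa/x$, and put $m=E/\kappa$. Let $\delta$ be $\log(\beta/2)$ truncated to $[0,1]$. Define
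$$\varphi(s)=\big\{1+(\delta-\log^+s)_+\big\}\mathbf 1\{s<\beta\},\qquad s\ge0,$$
where $\log^+s=\log\max(s,1)$. This function is nonincreasing, with values in $[0,2]$.

Take independent $\mu_i\sim\mathcal N(0,1)$, and $g_i(k)=H\varphi(k/m)$ with an independent $H\sim\mathcal N(0,\log T/T)$. For some $c>0$ we have $\beta m\le(1-c)T_1$, so $\rho^k\ge T^{-(1-c)/2}$ wherever $g_i(k)\neq0$. The data are thus admissible with probability tending to one.

Consider
$$F(s)=2(1+\varphi(s))+\int_0^s\big[1-\{1+\varphi(s)-\varphi(s')\}^2\big]\,ds'.$$
For $s\ge1$, direct integration gives
$$\int_0^s(\log s-\log^+s')\,ds'=s-1,\qquad\int_0^s(\log s-\log^+s')^2\,ds'=2s-2\log s-2.$$
It follows that $F(s)=4+2\delta$ for $s<\beta$, and $F(s)=4+2\delta+\beta-2e^\delta$ for $s\ge\beta$. So $F\ge\gamma(\beta)$, where
$$\gamma(\beta)=\begin{cases}2+\beta,&\beta\le2,\\ 4+2\log(\beta/2),&2\le\beta\le2e,\\ 6,&\beta\ge2e.\end{cases}$$

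Let $k_i$ be the largest depth reached for individual $i$, with $k_i=0$ if there is no call. Define $u$ by $H=1$ and $\mu_i=1+\varphi(k_i/m)$. Then $|u|_*^2\le T/\log T+9n=o(T)$, and every signal lies in $[-1,1]$.

Every depth below $k_i$ has been visited at least once. Repeated visits add nonnegative terms to the sum below. The integrand of $F$ has uniformly bounded variation, so
$$2\mu_i^u+\frac1m\sum_{\text{calls for }i}\{1-(\text{signal})^2\}\ \ge\ F(k_i/m)-O(1/m)\ \ge\ \gamma(\beta)-o(1).$$
Put $Q=(nm)^{-1}\{\sigma^2|u|_*^2+\sum_{\rm calls}(\text{signal})^2\}$. Averaging over $i$ gives $2\bar\mu^u-Q\ge\gamma(\beta)-\kappa-o(1)$. Therefore
$$\mathcal V\ge\frac{\sigma^2}{nm}\,\frac{(\bar\mu^u)^2}{Q}\ge\frac{\sigma^2}{nm}(2\bar\mu^u-Q)\ge\frac{\sigma^2}{T}\big\{\kappa(\gamma(\beta)-\kappa)-o(1)\big\}.$$

By a diagonal argument, we may let $\beta$ increase slowly to $\kappa/x$. In the four lines of (1), choose respectively
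$$\kappa=\frac{x}{x-1},\qquad\kappa=3+\delta,\qquad\kappa=2ex,\qquad\kappa=3,$$
where $\delta$ is now the parameter in (1). In each case $\kappa\{\gamma(\kappa/x)-\kappa\}=\Phi(x)$. Lemma 1 concludes.

*Fourth step: general $d$.* After a rotation, $V$ is diagonal. Take a product of $d$ copies of the model, with the eigenvalues of $V$ as values of $\sigma^2$, and let one call advance all copies. With independent priors, the posterior is a product. Apply Lemma 1 to each coordinate, taking for $\mathcal G$ the event that all copies are admissible, and add the bounds. ∎

**Remark 1.** Under (G), the bound on the plateaus and in the deep regime also holds for reversible samplers with spectral gap at least $1-\rho$. The second step uses only that the profile $\mathbf 1\{k<t\}$ lies in $[0,1]$ and equals one for $k<t$. Replace it with $\mathbb P(G_1+\dots+G_t>k)$, where the $G_l$ are independent, $\mathbb P(G_l>k)=\rho_l^k$ and $\rho_l=\rho l/t$. By partial fractions, this probability equals $\sum_lc_l\rho_l^k$, where
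$$c_l=\prod_{l'\ne l}\frac{1-\rho_{l'}}{\rho_l-\rho_{l'}},\qquad\sum_l|c_l|\le\frac{(2t/\rho)^{t-1}}{(t-1)!}\le e^{2t/\rho}.$$
With $\tau_\ell=e^{-3t_\ell/\rho}$, both (10) and (12) remain valid. Such profiles arise when $z_0$ is replaced with a sum of independent Gaussian autoregressive coordinates with coefficients $\rho_l$, stationary variances $t^{-2}$ and shifted initial means. Their contribution to $V$ vanishes in the limit.

**Remark 2.** Discarding the burn-in gives the factor $x/(x-1)$ when $x>1$, so it is minimax for $x\ge3/2$. For $1<x<3/2$, the ratio of $\Phi(x)$ to this factor is
$$(1+\delta)(3+\delta-2e^\delta)\le1-\delta^2<1.$$
Thus it is minimax exactly when the burn-in takes at most two thirds of the budget.

### 4.3 Uniform mini-batch sampling

A *uniform mini-batch algorithm* fixes in advance a subset of $n'\le n$ individuals, a proportion $\alpha\in(0,1]$ and a number of iterations $N$. Its expected cost $n'(1+\alpha N)$ is at most $T$. It starts one chain for each selected individual. At each iteration, it advances each chain independently with probability $\alpha$.

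The parameter updates and the output may be arbitrary functions of the values received. This covers the sampling scheme of Kuhn et al. (2020), with any step sizes and any averaging.

**Theorem 3.** *Let $t=\lceil T_1/2\rceil$ under (G), and $t=\lceil T^{1/(2a+1)}\rceil$ under (P). Suppose that $E\ll t$. For every sequence of uniform mini-batch algorithms, there is a sequence of problems satisfying the assumptions of Section 3.1 such that, for some $c>0$ and all large $n$,*
$$\mathbb E|\tilde\theta-\theta^*|^2\ge c\,t/T.$$

*Proof.* Use the model of Section 4.1, with $H\sim\mathcal N(0,t/T)$.

Suppose first that $\alpha N\ge t/10$. Then $n'\le10T/t=o(n)$. Take $g_i=0$ and $\mu_i=H+w_i$, with standard normal $w_i$. In (11), choose $H=1$, with $w_i=-1$ for the selected individuals and $w_i=0$ for the others. All signals vanish, $|u|_*^2\le11T/t$ and $\bar\mu^u\to1$. So $\mathcal V\ge t/(12T)$ for large $n$.

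Suppose now that $\alpha N<t/10$. Take $\mu_i=H$ and $g_i(k)=H\mathbf 1\{k<t\}$. In the direction $H=1$, the sum of squared signals is the number of calls at depth at least $t$. With $Y\sim\mathrm{Bin}(N,\alpha)$, its expectation is
$$n'\,\mathbb E(Y-t+1)_+\le T\,\mathbb E\,2^{Y-t}\le T\,2^{-t}e^{t/10}=o(T/t).$$
Hence $\mathcal V\ge t/(2T)$ with probability tending to one.

Under both rates, $t/T\le Cr(t)^2$. So in both cases the data are admissible with probability at least $0.99$, for a suitable constant in (10). Lemma 1 with $\Lambda=1$ concludes. ∎

**Corollary 1.** *Some black-box algorithm achieves $n\,\mathbb E|\tilde\theta-\theta^*|^2\to0$ on all problems satisfying the assumptions of Section 3.1 if and only if $E\gg L(n)^2$. No uniform mini-batch algorithm achieves this if $E\ll\log n$ under (G), or if $E\ll n^{1/(2a)}$ under (P).*

*Proof.* Suppose that $E\gg L(n)^2$. The default tuning has mean squared error $O(L(T)^2/T)$. This is $o(1/n)$, because $L(T)\le L(n)+L(E)+O(1)$.

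Conversely, suppose that $E\le CL(n)^2$ along a subsequence. We may enlarge the budget to $\lceil CnL(n)^2\rceil$. This is the deep regime with $J\sim L(n)$, and Theorem 2 bounds $n\,\mathbb E|\tilde\theta-\theta^*|^2$ away from zero.

Under the conditions of the last statement, $E\ll t$. Theorem 3 then gives $n\,\mathbb E|\tilde\theta-\theta^*|^2\ge ct/E\to\infty$. ∎

## 5 Conclusion

We have found the best worst-case accuracy of black-box MCMC-EM algorithms under a computing budget, with its exact constant, in three regimes. The odd squares have a simple origin. With $j$ correction levels, the estimate is a signed sum of $2j+1$ averages, and each receives the fraction $1/(2j+1)$ of the budget. Theorem 2 shows that adaptivity, restarts and nonlinear processing cannot improve on this.

This also answers the question of Kuhn et al. (2020) on the mini-batch proportion and the sample size, when cost is measured by the number of simulations. For geometrically decaying bias, if the burn-in takes at most two thirds of the budget, it is optimal to treat all observations alike. For smaller budgets, the optimal schemes found here use unequal run lengths. When data are abundant, a base sample of $T/L^{3/2}$ observations together with much smaller correction batches is optimal.

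The results are asymptotic, and the higher plateaus separate only for extremely large $n$ under (G). The window (1) is therefore the part closest to practical budgets. The exact form of the later transitions remains open, as do the transitions under (P) and the case of dependent latent variables, such as the stochastic block model.
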